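\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Euw}{E_{\mathrm{uw}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}

\begin{document}
\begin{frontmatter}

\title{The $\ell_1$ Breakdown Limit of Maximum Entropy Least Squares\\ and of Continuous Reweighting by Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum entropy least squares and graduated non-convexity deform the ordinary least squares solution of an overdetermined system into a robust fit by discounting large residuals. We ask how many arbitrary errors in the right-hand side such a deformation can remove, and find that continuity imposes the limit of least absolute deviations ($\ell_1$) regression.

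Suppose that the product of weight and absolute residual is unimodal in the absolute residual, as it is for the entropies of Shannon, Burg and Tsallis and for the usual redescending losses. Then, for every full-rank matrix outside an explicit null set, a continuous deformation can remove uniformly all errors on a given set of rows if and only if $\ell_1$ regression can. Beyond this limit, at every stage of the deformation, some outliers displace a fitted value by half their own size. Up to an explicit margin, the limit persists when the weights are merely nonincreasing in the absolute residual, and so for every smooth, symmetric, strictly concave entropy. The entropy $-\sum_i1/w_i$ attains it. Shannon's entropy does not: on some matrices with $m$ rows it fails with one outlier, although of the order of $\sqrt m$ can be removed.

For sufficiently tall Gaussian matrices, the best outlier fraction over all these entropies is $0.239\ldots$. With Gaussian noise, an estimator that resists a larger fraction, and whose weights are nonincreasing in the absolute residual and at most $K/m$ for a fixed $K$, must have jumps of the order of the noise level.
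\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec_intro}

When a few entries of $b$ are grossly wrong, the Ordinary Least Squares (OLS) solution of an overdetermined system $Ax=b$ can be arbitrarily bad. The common remedy is to give small weights to equations with large residuals. Its success is measured by the breakdown point, the largest fraction of entries of $b$ that can be changed arbitrarily without ruining the solution. Throughout this paper the matrix $A$ is not contaminated.

For convex losses the benchmark is $\ell_1$ regression. Its breakdown point is determined by a null space condition on $A$ \cite{HJKP,EM}. For tall Gaussian matrices it equals $0.239\ldots$ \cite{DMT,KP}. Nonconvex losses do better if they are minimized globally: S-estimators \cite{RY} and M-estimators with slowly varying losses \cite{MM} resist almost one half of the data. Global minimization is expensive, however, and high breakdown estimators have been observed to react abruptly to small changes of the data \cite{HS}.

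Continuation promises the advantages of both approaches. One starts from OLS, makes the weights gradually more selective, and follows the solution. This is the idea of graduated non-convexity \cite{BZ,BR}. It is also the idea of the maximum entropy weighted least squares (MEWLS) method \cite{GI,BGIR}, which maximizes the Shannon entropy of the weights at a prescribed mean squared error $E$. Iavernaro, Lazzo and Pisani \cite{ILP} describe the MEWLS branch by a differential equation in $E$, prove that it exists near OLS, and study its limit under the hypothesis that it reaches $E=0$. From numerical experience they suggest that its breakdown point is very high.

The guarantees we know for related iterations are sufficient conditions. Annealed Gaussian weights tolerate a fraction $0.0036$ of fully adaptive outliers in random systems \cite{MDK}. Reweighted $\ell_p$ regression converges under a null space condition, globally for $p=1$ and locally for $p<1$ \cite{PKV}. These results do not say whether a well-chosen entropy or loss could lead continuously from OLS to a fit more robust than $\ell_1$ regression.

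We show that it cannot. The $\ell_1$ limit, familiar as the cost of convexity, is already the cost of continuous dependence on the data. Call the product of weight and absolute residual the \emph{score} of an equation. Our results are the following.
\begin{itemize}
\item For unimodal scores, no continuous estimator and no continuous path from OLS resists uniformly the errors on a set of rows where the null space condition strictly fails. This holds for every full-rank matrix. If the condition fails by an explicit margin, it is enough that larger residuals never receive larger weights (Theorem~\ref{thm_main}).
\item The limit is attained. When the null space condition holds, the branch of the entropy $-\sum_i1/w_i$ consists of global maximizers and, for noiseless inliers, runs without singularities to the true solution (Theorem~\ref{thm_harmonic}).
\item Shannon's entropy obeys a stronger necessary condition (Theorem~\ref{thm_shannon}). Its branch can be regular all the way to $E=0$ and end on a single outlier, discarding all the correct equations (Example~1).
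\item For sufficiently tall Gaussian matrices, the optimal fraction over all entropies is $0.239\ldots$, and Shannon's is strictly smaller (Theorem~\ref{thm_gauss}). Above $0.239\ldots$, a bounded estimator with nonincreasing weights of size $O(1/m)$ has jumps comparable to the level of the Gaussian noise, however large $m$ is (Theorem~\ref{thm_jump}).
\end{itemize}

The negative results have a common proof. We construct residuals for the outliers, depending continuously on the fit, that no admissible weights can balance in the normal equations. A degree argument then shows that a continuous and resistant method would have to produce exactly these residuals for some data. Topological obstructions to continuous data analysis were developed by Ellis \cite{Ellis}. His results on plane fitting let the predictors vary and apply to OLS as well. Here $A$ is fixed, OLS is continuous, and the obstruction comes from robustness. The positive result rests on the known link between reweighting and smoothed $\ell_1$ minimization \cite{DDFG}.

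All our statements concern worst-case outliers and exact solutions of the weighted normal equations. They are compatible with good performance on scattered outliers. They do not limit the breakdown point of algorithms that jump between branches, or of weights that distinguish equations with equal absolute residuals.

Section~\ref{sec_formulation} sets up the problem, and Section~\ref{sec_barriers} constructs the forbidden residuals. Section~\ref{sec_global} proves the results for arbitrary matrices, and Section~\ref{sec_asymptotic} treats large Gaussian systems. Two examples follow in Section~\ref{sec_examples}, and Section~\ref{sec_conclusions} lists what remains open.

\section{Mathematical Formulation of the Reweighting Problem}
\label{sec_formulation}

Let $A\in\RR^{m\times n}$ have full column rank and rows $a_i^\top$. Let $T$ be a nonempty proper subset of $\{1,\dots,m\}$, the outliers, and let $I$ be its complement. Subscripts $T$ and $I$ select rows. The data are
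\[
b(z)=Ax^0+\varepsilon+z,\qquad z\in\RR^T,
\]
where $x^0$ is the true solution, $\varepsilon$ is a fixed noise vector, possibly zero, and $z$ is extended by zero on $I$. We write $\Omega_L=\{z\in\RR^T:\|z\|_\infty\le L\}$ and $\Sigma_L=\partial\Omega_L$. Set
\[
\gamma_T=\sup_{v\ne0}\frac{\|A_Tv\|_1}{\|A_Iv\|_1}\in[0,\infty].
\]
The null space condition is $\gamma_T<1$. For $\varepsilon=0$, it holds exactly when $x^0$ is the only minimizer of $\|Ax-b(z)\|_1$ for every $z$ \cite{FR}. Multiplying $A_T$ by $c>0$ multiplies $\gamma_T$ by $c$, so the borderline case $\gamma_T=1$ occurs only for a null set of matrices.

A \emph{fit} of $b$ is a pair $(x,w)$, with $w_i\ge0$ and $\sum_iw_i=1$, such that
\begin{equation}
\label{fit}
A^\top Wr=0,\qquad \sum_iw_ir_i^2>0,\qquad\text{where } r=Ax-b,\quad W=\diag(w).
\end{equation}
Its \emph{scores} are $p_i=w_i|r_i|$. We call the fit
\begin{itemize}
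\item \emph{monotone} if $|r_i|\le|r_j|$ implies $w_i\ge w_j$;
\item \emph{unimodal} if $|r_i|\le|r_j|\le|r_l|$ implies $p_j\ge\min(p_i,p_l)$.
\end{itemize}
Fits that are stationary for the Huber, Cauchy, Geman--McClure, Welsch or Tukey loss have both properties, whatever the scale. We assume no formula for the weights. Their shape may depend on all the data, and even on $T$.

An \emph{estimator} on a set of vectors $z$ assigns to each of them a fit $(x(z),w(z))$ of $b(z)$. A \emph{path} on $\Sigma_L$ is a continuous family of fits $(x(z,t),w(z,t))$ of $b(z)$, for $z\in\Sigma_L$ and $0\le t<1$, with uniform weights at $t=0$. For $\varepsilon=0$, a path on $\Sigma_1$ \emph{recovers} $x^0$ if $x(z,t)\to x^0$ uniformly in $z$ as $t\to1$.

By an \emph{entropy} we mean any smooth, permutation invariant, strictly concave function $H$ on $(0,\infty)^m$. The associated MEWLS problem is
\begin{equation}
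\label{MEWLS}
\max_{x,\;w>0}H(w)\qquad\text{subject to}\qquad\sum_iw_i=1,\qquad\sum_iw_ir_i^2=E .
\end{equation}
As in \cite{ILP}, its stationary points are the solutions $y=(\lambda,\mu,w,x)$ of
\begin{equation}
\label{stat}
\sum_iw_i=1,\qquad\sum_iw_ir_i^2=E,\qquad\partial_iH(w)=\lambda+\mu r_i^2\quad(1\le i\le m),\qquad A^\top Wr=0 .
\end{equation}
OLS gives a solution with $\mu=0$, uniform weights and mean squared error $\Euw$. We say that the branch is \emph{regular} if $\Euw>0$ and this solution continues to all $E\in(0,\Euw]$, with the Jacobian $J$ of \eqref{stat} with respect to $y$ invertible throughout.

A regular branch solves the smooth differential equation $y'=J^{-1}e_2$, where $e_2$ is the second coordinate vector. Solutions depend continuously on parameters and initial values. Hence, if the branch is regular for every $z\in\Sigma_L$, the substitution $E=(1-t)\Euw(z)$ turns it into a path.

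\begin{lemma}
\label{lem_entropy}
For every entropy, a solution of \eqref{stat} with $0<E<\Euw$ has $\mu>0$ and is a monotone fit. It is also unimodal if $H(w)=\sum_i\varphi(w_i)$ and $(w\varphi(w))'''\le0$.
\end{lemma}

\begin{proof}
Suppose that $w_i<w_j$. Comparing $\nabla H$ at $w$ and at the vector with these two entries exchanged, we obtain $\partial_iH(w)>\partial_jH(w)$ from symmetry and strict concavity. Thus $\mu(r_i^2-r_j^2)>0$. If $\mu\le0$, the numbers $w_i$ and $r_i^2$ are therefore similarly ordered, and Chebyshev's sum inequality gives $E\ge\|r\|_2^2/m\ge\Euw$. So $\mu>0$, and the fit is monotone.

In the separable case $\mu p_i^2=g(w_i)$, where $g(w)=w^2(\varphi'(w)-\lambda)$. The derivative $g'(w)=w\,[(w\varphi)''-2\lambda]$ can change sign only from positive to negative. Hence $g$ is quasiconcave, and monotonicity implies unimodality.
\end{proof}

The last condition holds for $\varphi=-w\log w$, for $\varphi=\log w$, and for $\varphi=w^q/(q(1-q))$ with $q\ge-1$, $q\ne0,1$. In the third case $(w\varphi)'''=-(q+1)w^{q-2}$.

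\section{Forbidden residuals}
\label{sec_barriers}

Fix a vector $d=Av$, and choose $s\in\{-1,1\}^T$ with $s_jd_j=|d_j|$. Every fit satisfies
\begin{equation}
\label{balance}
d^\top Wr=0 .
\end{equation}
Consider a class of fits of the vectors $b(z)$. A \emph{barrier} for this class is a continuous function $\rho=\rho(r,w)\in\RR^T$ such that, for each fit in the class,
\begin{itemize}
\item[(B1)] $\|\rho\|_\infty\le\|r_I\|_\infty$;
\item[(B2)] $r_T\ne\rho$;
\item[(B3)] $d_T^\top\rho\ge\sum_{i\in I}|d_i||r_i|$ if the weights are uniform.
\end{itemize}

\subsection{Unimodal scores}

Here we place all the outliers near the peak of the score.

\begin{proposition}
\label{prop_unimodal}
If $\|d_T\|_1>\|d_I\|_1$, the unimodal fits have a barrier.
\end{proposition}

\begin{proof}
Choose $\theta$ with $\|d_I\|_1/\|d_T\|_1<\theta<1$. Let $P=\max_ip_i$, which is positive by \eqref{fit}, and define
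\[
c_i=\max(p_i-\theta P,0),\qquad
\bar\tau=\frac{\sum_{i=1}^mc_i|r_i|}{\sum_{i=1}^mc_i},\qquad
\tau=\min(\bar\tau,\|r_I\|_\infty),\qquad\rho=\tau s .
\]
This function is continuous and satisfies (B1).

Suppose that $r_T=\rho$. Then $\|r\|_\infty=\|r_I\|_\infty$, so $\tau=\bar\tau$. There are therefore indices $i,l$ with $c_i,c_l>0$ and $|r_i|\le\tau\le|r_l|$. Unimodality gives $p_j>\theta P$ for all $j\in T$, and
\[
d^\top Wr\ge P\,(\theta\|d_T\|_1-\|d_I\|_1)>0 .
\]
This contradicts \eqref{balance} and proves (B2).

For uniform weights, $c_i>0$ means $|r_i|>\theta\|r\|_\infty$. Hence $\tau\ge\theta\|r_I\|_\infty$, and $d_T^\top\rho=\tau\|d_T\|_1\ge\|r_I\|_\infty\|d_I\|_1$. This gives (B3).
\end{proof}

\subsection{Monotone weights}

A monotone fit may have many peaks, and there need not be a continuous way to choose one. Instead we let the outliers imitate the whole distribution of the inlier residuals.

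For a monotone fit there is a nonnegative measure $\pi$, supported on the numbers $|r_i|$ and of total mass $\max_iw_i$, such that $w_i=\pi([|r_i|,\infty))$. Consequently
\begin{equation}
\label{layer}
d^\top Wr=\int G_r(t)\,d\pi(t),\qquad G_r(t)=\sum_{i:\,|r_i|\le t}d_ir_i .
\end{equation}
Our aim is to make all the partial sums $G_r(t)$ positive. For $f\in\RR^I$ and $t\ge0$, put
\[
S_f(t)=\sum_{i\in I:\,|f_i|\le t}|d_i||f_i| ,
\]
and let $t_-$ be the largest $|f_i|$ not exceeding $t$, or zero if there is none.

\begin{lemma}
\label{lem_match}
Let $\delta_1,\dots,\delta_k\in(0,D]$ have sum $\|d_I\|_1$. There are continuous, positively homogeneous functions $\tau_1,\dots,\tau_k$ on $\RR^I$ such that
\begin{equation}
\label{match}
\sum_{j:\,\tau_j(f)\le t}\delta_j\tau_j(f)\ge S_f(t)-Dt_-\qquad(t\ge0).
\end{equation}
For each $f$ there are indices $i(j)\in I$ with $\tau_j(f)=|f_{i(j)}|$. If all $\delta_j>\|d_I\|_\infty/2$, no index is used more than twice.
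\end{lemma}

\begin{proof}
Order $I$ by increasing $|f_i|$. Divide $(0,\|d_I\|_1]$, in this order, into left-open intervals of lengths $|d_i|$, and let $Q$ equal $|f_i|$ on the $i$th interval. Equivalently,
\[
Q(c)=\min\Big\{\max_{i\in R}|f_i|:\ R\subseteq I,\ \|d_R\|_1\ge c\Big\},
\]
which is continuous and positively homogeneous in $f$. Set $c_0=0$, $c_j=\delta_1+\dots+\delta_j$ and $\tau_j(f)=Q(c_j)$. Under the last hypothesis, each interval contains at most two of the $c_j$.

Let $F=\sum_{i\in I:\,|f_i|\le t}|d_i|$. Then $Q(c)\le t$ if and only if $c\le F$, and $S_f(t)=\int_0^FQ$. Let $c_l$ be the last partial sum not exceeding $F$. Since $Q$ is nondecreasing, the left side of \eqref{match} is at least $\int_0^{c_l}Q$. Finally, $F-c_l\le D$, and $Q\le t_-$ on $(0,F]$.
\end{proof}

To compensate the loss $Dt_-$, we reserve a few outliers for each order of magnitude that occurs among the residuals. The vector $r_I$ always lies in the range of $M=[A_I,\varepsilon_I]$. A \emph{ladder} of length $\ell\ge1$ consists of continuous functions $\eta_1,\dots,\eta_\ell$ on $\range M$, with $0\le\eta_l(f)\le\|f\|_\infty$, such that each nonzero $|f_i|$ lies in one of the intervals $[\eta_l(f),2\eta_l(f)]$.

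\begin{lemma}
\label{lem_ladder}
\begin{itemize}
\item[(a)] Let $M$ have rank $\nu\ge1$. Let $\chi$ bound the $\ell_1$ norm of the coefficients whenever a row of $M$ is written as a combination of linearly independent rows. Then there is a ladder of length $\nu(1+\lfloor\log_2\chi\rfloor)$.
\item[(b)] Let $|f|_{(k)}$ be the $k$th smallest of the $|f_i|$. If $\|f\|_\infty\le2^{j_0}|f|_{(k)}$ on $\range M$ for an integer $j_0\ge0$, there is a ladder of length $k+j_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $t_k(f)$ be the minimum of $\max_{i\in R}|f_i|$ over all sets $R$ of $k$ independent rows. Given $f_i\ne0$, let $k$ be the rank of the rows $l$ with $|f_l|\le|f_i|$. Then $t_k(f)\le|f_i|$. A minimizing set $R$ consists of such rows, so it spans row $i$, and $|f_i|\le\chi t_k(f)$. Take the functions $\min(2^jt_k(f),\|f\|_\infty)$ for $1\le k\le\nu$ and $0\le j\le\log_2\chi$.

(b) Take $|f|_{(1)},\dots,|f|_{(k)}$ and $2^{-j}\|f\|_\infty$ for $1\le j\le j_0$.
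\end{proof}

\begin{proposition}
\label{prop_monotone}
Suppose that there is a ladder of length $\ell$ and that, for some $D>0$,
\begin{equation}
\label{margin}
\sum_{j\in T}\min(|d_j|,D)\ge\|d_I\|_1+3\ell D .
\end{equation}
Then the monotone fits have a barrier that depends only on $r_I$.
\end{proposition}

\begin{proof}
Give $j\in T$ the mass $\min(|d_j|,D)$. Adding indices of positive mass one at a time, form disjoint groups $T_1,\dots,T_\ell$, each of mass in $(2D,3D]$. By \eqref{margin}, the remaining mass is at least $\|d_I\|_1$. We can therefore choose a further group $T_0$, empty if $d_I=0$, and numbers $0<\delta_j\le\min(|d_j|,D)$, $j\in T_0$, with sum $\|d_I\|_1$. With the functions of Lemma~\ref{lem_match} and $f=r_I$, define
\[
\rho_j=s_j\tau_j(f)\quad(j\in T_0),\qquad
\rho_j=s_j\eta_l(f)\quad(j\in T_l,\ l\ge1),\qquad
\rho_j=0\quad\text{otherwise}.
\]
This function is continuous and satisfies (B1). We claim that
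\begin{equation}
\label{dominate}
\sum_{j\in T:\,|\rho_j|\le t}d_j\rho_j\ge S_f(t),
\end{equation}
with strict inequality if $(f,\rho)$ has a nonzero entry of modulus at most $t$.

All terms on the left are nonnegative. If $t_->0$, choose $l$ with $t_-/2\le\eta_l(f)\le t_-$. The group $T_l$ contributes more than $Dt_-$, and $T_0$ contributes at least $S_f(t)-Dt_-$. If $t_-=0$, then $S_f(t)=0$, and any $\rho_j$ with $0<|\rho_j|\le t$ contributes a positive term. This proves the claim.

Taking $t$ large in \eqref{dominate} gives (B3). If $r_T=\rho$, the claim shows that $G_r(t)>0$ at every positive point of the support of $\pi$, while $G_r(0)=0$. Such a positive point exists because $\sum_iw_ir_i^2>0$. Then \eqref{layer} contradicts \eqref{balance}, which proves (B2).
\end{proof}

\begin{remark}
With $D=\|d\|_\infty$, condition \eqref{margin} reads $\|d_T\|_1\ge\|d_I\|_1+3\ell\|d\|_\infty$. The null space condition thus has to fail by $3\ell$ times the largest entry of $d$. If $M$ has integer entries of modulus at most $N$, Cramer's rule and Hadamard's inequality allow $\chi=\nu(\sqrt\nu N)^\nu$. Then $\ell=O(n^2\log(2nN))$, independently of $m$.
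\end{remark}

\section{Global continuation and its limit}
\label{sec_global}

\subsection{The obstruction}

We use Brouwer's theorem in the following form. If a continuous map $\Xi:\Sigma_L\to\RR^T$ satisfies
\begin{equation}
\label{near}
\|\Xi(z)-z\|_\infty<L\qquad(z\in\Sigma_L),
\end{equation}
then it is homotopic in $\RR^T\setminus\{0\}$ to the inclusion, and so it is not homotopic there to a constant. In particular, every continuous extension of $\Xi$ to $\Omega_L$ has a zero.

\begin{theorem}
\label{thm_main}
Assume one of the following:
\begin{itemize}
\item[(U)] all fits considered are unimodal, and $\gamma_T>1$;
\item[(M)] all fits considered are monotone, and \eqref{margin} holds for some $d\in\range A$, some $D>0$ and some ladder.
\end{itemize}
Let $L>0$. Then every continuous estimator on $\Omega_L$, and every stage $x(z)=x(z,t)$ of every path on $\Sigma_L$, satisfies
\begin{equation}
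\label{lower}
\max_{z\in\Sigma_L}\|A(x(z)-x^0)\|_\infty\ge\frac L2-\|\varepsilon\|_\infty .
\end{equation}
In case (M) only $x$ has to be continuous, not the weights.
\end{theorem}

\begin{proof}
Proposition~\ref{prop_unimodal} or \ref{prop_monotone} provides a vector $d$ with $d_T\ne0$ and a barrier $\rho$. Along the given family of fits, $\Xi=\rho-r_T$ is continuous, and by (B2) it never vanishes.

Suppose that \eqref{lower} is false. Then $f=A(x(z)-x^0)-\varepsilon$ satisfies $\|f\|_\infty<L/2$ on $\Sigma_L$. Since $r=f-z$, property (B1) gives
\[
\|\Xi(z)-z\|_\infty=\|\rho-f_T\|_\infty\le2\|f\|_\infty<L .
\]
Thus \eqref{near} holds. For an estimator on $\Omega_L$ this forces a zero of $\Xi$, a contradiction.

For a path, $\Xi(\cdot,t)$ is homotopic in $\RR^T\setminus\{0\}$ to $\Xi(\cdot,0)$. At $t=0$ the weights are uniform, so $d^\top r=0$, and (B3) gives
\[
d_T^\top\Xi(z,0)=d_T^\top\rho+d_I^\top r_I\ge0 .
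\]
The segment from $\Xi(z,0)$ to $d_T$ therefore avoids the origin. Hence $\Xi(\cdot,t)$ is homotopic to a constant, again a contradiction.
\end{proof}

The factor $1/2$ is optimal. Indeed, take $A=(1,\dots,1)^\top$, $m=2k-1$, $|T|=k$ and $\varepsilon=0$. Then $\gamma_T>1$, and the largest error of OLS on $\Sigma_L$ is $kL/(2k-1)$.

\subsection{An entropy that attains the limit}

We call $H(w)=-\sum_i1/w_i$ the \emph{harmonic entropy}. Its weights are those of smoothed $\ell_1$ minimization \cite{DDFG}, and part (b) below is the usual null space estimate. What has to be checked is that they solve the constrained problem \eqref{MEWLS} along a regular branch.

\begin{theorem}
\label{thm_harmonic}
For $\beta>0$, let $x(\beta)$ minimize $\sum_i\sqrt{1+\beta r_i^2}$, and let $x(0)$ be the OLS solution. Let the probability vector $w(\beta)$ be proportional to $(1+\beta r_i^2)^{-1/2}$, and put $E(\beta)=\sum_iw_ir_i^2$.
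\begin{itemize}
\item[(a)] The pair $(x,w)$ is analytic in $(b,\beta)\in\RR^m\times[0,\infty)$. It is the unique global maximizer of \eqref{MEWLS} for the harmonic entropy at the level $E(\beta)$.
\item[(b)] If $\gamma_T<1$ and $\beta>0$, then for every $z\in\RR^T$
\[
\|A(x-x^0)\|_1\le\frac{1+\gamma_T}{1-\gamma_T}\big(2\|\varepsilon_I\|_1+m\beta^{-1/2}\big).
\]
\item[(c)] If $\gamma_T<1$, $\varepsilon=0$ and $z\ne0$, then $E(\beta)$ decreases strictly from $\Euw$ to zero, the branch is regular, and along it
\[
\frac1m\|A(x-x^0)\|_1\le\sqrt{\frac{8E}{1-\gamma_T}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $\beta>0$ the objective is strictly convex and coercive. For all $\beta\ge0$, the vector $x(\beta)$ is the only zero of $\sum_ia_ir_i(1+\beta r_i^2)^{-1/2}$. The derivative in $x$ is the positive definite matrix $\sum_ia_ia_i^\top(1+\beta r_i^2)^{-3/2}$, which gives analyticity.

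Let $(\tilde x,\tilde w)$ be feasible at the level $E=E(\beta)$. By the Cauchy--Schwarz inequality,
\[
(1+\beta E)\sum_i\frac1{\tilde w_i}\ge\Big(\sum_i\sqrt{1+\beta\tilde r_i^2}\Big)^2\ge\Big(\sum_i\sqrt{1+\beta r_i^2}\Big)^2 .
\]
For $\beta>0$, both inequalities are equalities exactly at $(x(\beta),w(\beta))$. For $\beta=0$, equality means uniform weights, and then $E=\Euw$ forces the OLS solution.

(b) Write $\zeta=\beta^{-1/2}$ and $g=A(x-x^0)$. Comparing $\sum_i(\zeta^2+r_i^2)^{1/2}$ at $x$ and at $x^0$ gives $\|r\|_1\le\|\varepsilon+z\|_1+m\zeta$. On the other hand,
\[
\|r\|_1\ge\|g_I\|_1-\|\varepsilon_I\|_1+\|\varepsilon_T+z\|_1-\|g_T\|_1 .
\]
Hence
\begin{equation}
\label{gI}
(1-\gamma_T)\|g_I\|_1\le2\|\varepsilon_I\|_1+m\zeta ,
\end{equation}
and $\|g\|_1\le(1+\gamma_T)\|g_I\|_1$ concludes.

(c) Now $r_I=g_I$. Put $Z=\sum_i(\zeta^2+r_i^2)^{-1/2}\le m/\zeta$. By \eqref{gI},
\[
\sum_{i\in I}\frac1{w_i}\le Z\,(m\zeta+\|g_I\|_1)\le\frac{2m^2}{1-\gamma_T}.
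\]
The error bound follows from $\|g_I\|_1^2\le E\sum_{i\in I}1/w_i$, and it extends to $\beta=0$ by continuity. Moreover
\[
E\le\|r\|_1/Z\le(\|z\|_1+m\zeta)(\zeta+\|g_I\|_1)\longrightarrow0\qquad(\beta\to\infty).
\]

The matrix $A_I$ is injective, so $z\notin\range A$ and $r\ne0$. If all $|r_i|$ were equal, we would have $A^\top\sign(r)=0$. Then $x$ would minimize $\|Ax-b\|_1$, so $x=x^0$ and $r_I=0$, which is impossible. Thus the $r_i^2$ are not all equal.

The system \eqref{stat} holds with $w_i^{-2}=\lambda+\mu r_i^2$, where $\lambda>0$ and $\mu=\beta\lambda$. Let $(\dot\lambda,\dot\mu,\dot w,\dot x)$ be in the kernel of $J$, and put $\dot r=A\dot x$. Then
\[
\sum_i\dot w_i=\sum_i\dot w_ir_i^2=0,\qquad
-\frac{2\dot w_i}{w_i^3}=\dot\lambda+\dot\mu r_i^2+2\mu r_i\dot r_i,\qquad
\sum_ia_i(r_i\dot w_i+w_i\dot r_i)=0 .
\]
Multiplying the middle equations by $\dot w_i$ and summing gives $\sum_i(\dot w_i^2/w_i^3+\mu r_i\dot r_i\dot w_i)=0$. Adding the last equation multiplied by $\mu\dot x^\top$, we obtain
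\[
\sum_i\frac{\lambda\dot w_i^2+\mu(r_i\dot w_i+w_i\dot r_i)^2}{w_i}=0 .
\]
So $\dot w=0$. The last equation then gives $\dot x=0$, and the middle ones give $\dot\lambda=\dot\mu=0$. Hence $J$ is invertible.

If $E'(\beta)$ vanished, then $dy/d\beta$ would lie in the kernel of $J$ and be zero. This contradicts $\mu=\beta\lambda$. So $E'$ never vanishes, and $E$ decreases strictly to zero.
\end{proof}

\begin{corollary}
\label{cor_equiv}
If $\gamma_T\ne1$, the following statements about noiseless data are equivalent:
\begin{itemize}
\item[(i)] $\ell_1$ regression corrects all errors supported on $T$;
\item[(ii)] some path of unimodal fits recovers $x^0$;
\item[(iii)] the harmonic branch is regular for all $z\in\Sigma_1$ and recovers $x^0$.
\end{itemize}
For any noise vector with $\varepsilon_I\notin\range A_I$, they are also equivalent to the existence of a bounded continuous estimator on $\RR^T$ with unimodal fits.
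\end{corollary}

\begin{proof}
Theorem~\ref{thm_harmonic}(c) shows that (i) implies (iii), and Lemma~\ref{lem_entropy} shows that (iii) implies (ii). If (i) fails, then $\gamma_T>1$, and Theorem~\ref{thm_main} excludes both (ii) and a bounded continuous estimator. If (i) holds, Theorem~\ref{thm_harmonic}(b) with $\beta=1$ provides such an estimator, since its scores increase with $|r_i|$.
\end{proof}

\subsection{Shannon's entropy}

For Shannon's entropy $w_i$ is proportional to $\exp(-\mu r_i^2)$. With $\psi(t)=te^{-t^2/2}$ and $\mu>0$, the normal equations become
\begin{equation}
\label{welsch}
\sum_ia_i\,\psi(\sqrt{2\mu}\,r_i)=0 .
\end{equation}
In this case uniformity of the convergence is automatic, and the necessary condition can be strengthened.

\begin{theorem}
\label{thm_shannon}
Let $\varepsilon=0$. Suppose that, for each $z\in\Sigma_1$, the Shannon branch is regular and $x(E)\to x^0$ as $E\to0$. Then the convergence is uniform in $z$. Moreover, for every $d\in\range A$ there is $u\in\RR^n$ with
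\begin{equation}
\label{shannon}
e^{-1/2}\|d_T\|_1=\sum_{i\in I}d_i\,\psi(a_i^\top u).
\end{equation}
Since $|\psi|\le e^{-1/2}$, this implies $\gamma_T\le1$.
\end{theorem}

\begin{proof}
We may assume $x^0=0$. As $\Euw>0$ on $\Sigma_1$, the matrix $A_I$ is injective. Fix $z^0\in\Sigma_1$, let $U$ be its support, and let $V\supseteq I$ be the complement of $U$. Take any $\zeta$ with $0<4\zeta<\min_{j\in U}|z^0_j|$.

We claim that there is no sequence of stationary points with $z\to z^0$, $E\to0$ and $\|Ax\|_\infty=\zeta$. Along such a sequence the residuals are bounded, and eventually $\mu>0$. If $\mu$ were bounded on a subsequence, the weights would be bounded below there. This would give $A_Ix\to0$, and so $x\to0$. Hence $\mu\to\infty$. Eventually $|r_i|\le2\zeta$ on $V$ and $|r_j|\ge3\zeta$ on $U$, so
\[
\max_{j\in U}w_j\big/\min_{i\in V}w_i\le e^{-5\mu\zeta^2}\longrightarrow0 .
\]
The normal equations give
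\[
x=(A_V^\top W_VA_V)^{-1}A_V^\top W_Vz_V-(A_V^\top W_VA_V)^{-1}A_U^\top W_Ur_U .
\]
The second term tends to zero by the preceding estimate. By Cramer's rule and the Cauchy--Binet formula, the first term is a convex combination of the vectors $A_R^{-1}z_R$, where $A_R$ runs over the invertible $n\times n$ submatrices of $A_V$. Since $z_V\to0$, it tends to zero too. This contradiction proves the claim.

Consequently, there are $t_0<1$ and a neighborhood $\mathcal N$ of $z^0$ in $\Sigma_1$ such that $\|Ax(z,t)\|_\infty\ne\zeta$ on $\mathcal N\times[t_0,1)$. After increasing $t_0$ and shrinking $\mathcal N$, this norm is less than $\zeta$ at $t=t_0$. By continuity it stays so for all later $t$. Since $\zeta$ can be arbitrarily small and $\Sigma_1$ is compact, the convergence is uniform.

It follows that $r\to-z$ uniformly as $t\to1$. Also $\mu\to\infty$ uniformly, because bounded $\mu$ would keep $E$ away from zero. Given $d$, consider
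\[
\Xi(z,t)=s-\sqrt{2\mu(z,t)}\;r_T(z,t).
\]
This map is constant at $t=0$, and $\Xi/\sqrt{2\mu}$ satisfies \eqref{near} for $t$ near $1$. So $\Xi$ vanishes somewhere. At such a point $\psi(\sqrt{2\mu}\,r_j)=e^{-1/2}s_j$ for $j\in T$, and \eqref{welsch} gives \eqref{shannon} with $u=-\sqrt{2\mu}\,x$.
\end{proof}

\section{Asymptotic analysis of Gaussian systems}
\label{sec_asymptotic}

Let $\widehat A=[A,\xi]\in\RR^{m\times(n+1)}$ have independent standard normal entries, and let $\varepsilon=\sigma\xi$ with $\sigma\ge0$. We say that an event holds \emph{for tall systems} if there is a constant $C$ such that its probability tends to one as $m\to\infty$ with $m\ge Cn$. The constant may depend on the fixed parameters of the statement. For a standard normal variable $Y$, put
\[
\kappa_1=\sqrt{2\log2},\qquad\alpha_1=\PP(|Y|>\kappa_1)=0.239\ldots
\]

We use two standard facts, the norm bound for Gaussian matrices and the Vapnik--Chervonenkis inequality for half-spaces \cite[Chapters 7 and 8]{Ver}. For fixed $h>0$ and tall systems they give, simultaneously for all $y\in\RR^{n+1}$ and all intervals $\mathcal J$,
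\begin{equation}
\label{uniform}
\|\widehat Ay\|_2\le2\sqrt m\,\|y\|_2,\qquad
\frac1m\#\{i:|(\widehat Ay)_i|\in\mathcal J\}\le\PP(\|y\|_2|Y|\in\mathcal J)+h .
\end{equation}
For unit vectors $y$, the last probability is at most the length of $\mathcal J$.

In the lower bounds, $d$ is the first column of $A$ and $T=\{i:|d_i|>\kappa\}$ for a fixed $\kappa>1$. By the law of large numbers,
\begin{equation}
\label{lln}
\frac{|T|}m\to\PP(|Y|>\kappa),\qquad
\frac{\|d_T\|_1}m\to\sqrt{\frac2\pi}\,e^{-\kappa^2/2},\qquad
\frac{\|d_I\|_1}m\to\sqrt{\frac2\pi}\,\big(1-e^{-\kappa^2/2}\big).
\end{equation}
The last two limits agree at $\kappa=\kappa_1$. For $1<\kappa<\kappa_1$ their ratio lies in $(1,2)$.

\begin{theorem}
\label{thm_gauss}
The following statements hold for tall systems.
\begin{itemize}
\item[(a)] Let $\alpha<\alpha_1$ and $\sigma=0$. For every $T$ with $|T|\le\alpha m$, the harmonic branch is regular for all $z\in\Sigma_1$ and recovers $x^0$.
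\item[(b)] Let $\alpha>\alpha_1$. There is $T$ with $|T|\le\alpha m$ for which \eqref{lower} holds for all continuous estimators and all paths with monotone fits, whatever $\sigma$ and $L$. In particular, no entropy has a branch that is regular on $\Sigma_1$ and recovers $x^0$.
\item[(c)] Let $\sigma=0$. For some absolute constant $\alpha_S<\alpha_1$, there is $z\ne0$ with at most $\alpha_Sm$ nonzero entries whose Shannon branch is not regular or does not converge to $x^0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $\alpha<\alpha_1$ and tall systems, $\gamma_T<1$ for all $|T|\le\alpha m$; see \cite{DMT} and \cite[Theorem 1.2]{KP}. Apply Theorem~\ref{thm_harmonic}(c).

(b) Choose $\kappa\in(1,\kappa_1)$ with $\PP(|Y|>\kappa)<\alpha$. Then choose $D$ large and $h\in(0,1/4)$ small, so that
\[
\EE[\min(|Y|,D);\,|Y|>\kappa]>\EE[|Y|;\,|Y|\le\kappa]+6hD .
\]
Let $k=\lfloor2hm\rfloor+1$ and $f=(\widehat Ay)_I$ with $\|y\|_2=1$. By \eqref{uniform}, at most $2hm$ entries of $f$ have modulus at most $h$. Thus $|f|_{(k)}>h$, while $\|f\|_\infty\le2\sqrt m$. Lemma~\ref{lem_ladder}(b) gives a ladder of length $2hm+O(\log m)$. The law of large numbers now yields \eqref{margin}. Apply Theorem~\ref{thm_main} and Lemma~\ref{lem_entropy}.

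(c) There is $c_1>0$ such that $|\psi(t)|\le e^{-1/2}-c_1$ unless $0.9\le|t|\le1.1$. For any $u\ne0$, the density of $\|u\|_2|Y|$ at $t>0$ is at most $\sqrt{2/(\pi e)}/t$. So this variable lies in $[0.9,1.1]$ with probability less than $0.11$. By \eqref{uniform}, for every $u$ at most $m/5$ rows satisfy $0.9\le|a_i^\top u|\le1.1$.

Since $\PP(1/2\le|Y|\le1)>1/4$, at least $m/4$ rows have $1/2\le|d_i|\le1$, and these rows belong to $I$. Therefore
\[
\sum_{i\in I}d_i\psi(a_i^\top u)\le e^{-1/2}\|d_I\|_1-\frac{c_1m}{40}\qquad\text{for all }u .
\]
Fix $\kappa$ slightly larger than $\kappa_1$. By \eqref{lln}, the right side is less than $e^{-1/2}\|d_T\|_1$, so \eqref{shannon} has no solution. Theorem~\ref{thm_shannon} gives the assertion for any $\alpha_S$ strictly between $\PP(|Y|>\kappa)$ and $\alpha_1$.
\end{proof}

Theorem~\ref{thm_gauss}(b) shows that a more resistant estimator with monotone fits is discontinuous. It does not exclude that the discontinuities are negligible for large $m$. We now exclude this when the weights are spread over a fixed fraction of the equations. The \emph{oscillation} of $x$ at $z$ is the infimum, over all neighborhoods $\mathcal N$ of $z$, of the Euclidean diameter of $x(\mathcal N)$.

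\begin{theorem}
\label{thm_jump}
Let $\alpha>\alpha_1$ and $K\ge1$. There is $c=c(\alpha,K)>0$ such that, for tall systems, some $T$ with $|T|\le\alpha m$ has the following property. For $\sigma>0$, let $(x(z),w(z))$ be any estimator on $\RR^T$ with monotone fits, with all weights at most $K/m$, and with $\sup_z\|x(z)\|_2<\infty$. Then the oscillation of $x$ is at least $c\sigma$ at some point.
\end{theorem}

\begin{proof}
Take $\kappa$, $d$ and $T$ as in the proof of Theorem~\ref{thm_gauss}(b). Put $\zeta=1/(64K)$, and let $0<h\le1/(80K)$ be a constant to be chosen. For some constant $\vartheta>0$ depending only on $\kappa$, we may assume \eqref{uniform} together with
\[
\gamma:=\|d_T\|_1/\|d_I\|_1\in[1+\vartheta,2],\qquad\|d\|_4^4\le4m .
\]
Apply Lemma~\ref{lem_match} with $\delta_j=|d_j|/\gamma$ for $j\in T$, and with $D=(4m)^{1/4}$. Its last hypothesis holds because $\delta_j>\kappa/2$. Define $\rho_j(f)=s_j\tau_j(f)$.

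\smallskip
\emph{Step 1: a whole neighborhood is forbidden.} Let $y\ne0$, $f=(\widehat Ay)_I$ and $\tilde r=(f,\rho(f))$. We claim that, for small $h$ and large $m$, no monotone fit with weights at most $K/m$ has a residual $r$ with
\begin{equation}
\label{tube}
\|r-\tilde r\|_2\le h^2\sqrt m\,\|y\|_2 .
\end{equation}
We prove that such an $r$ would give $d^\top Wr>0$. By homogeneity, assume $\|y\|_2=1$.

Each $|f_i|$ is copied at most twice in $\rho(f)$. By \eqref{uniform}, $\|\tilde r\|_2\le4\sqrt m$, and any interval of length $2h$ contains at most $9hm$ of the $|\tilde r_i|$. By \eqref{tube}, at most $h^2m$ indices have $|r_i-\tilde r_i|>h$. Hence, for each $t\ge0$, at most $10hm$ indices satisfy exactly one of $|r_i|\le t$ and $|\tilde r_i|\le t$. H\"older's inequality gives
\[
|G_r(t)-G_{\tilde r}(t)|\le\|d\|_2\|r-\tilde r\|_2+\|\tilde r\|_2\|d\|_4(10hm)^{1/4}\le13h^{1/4}m .
\]
By \eqref{match} and $t_-\le2\sqrt m$,
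\[
G_{\tilde r}(t)\ge\gamma\,(S_f(t)-Dt_-)-S_f(t)\ge\vartheta S_f(t)-6m^{3/4}.
\]
For large $m$ we conclude that
\begin{equation}
\label{Gbound}
G_r(t)\ge\vartheta S_f(t)-14h^{1/4}m\qquad(t\ge0).
\end{equation}

Let $N(t)=\#\{i:|r_i|\le t\}$ and $\Theta=\{t:N(t)\ge m/(2K)\}$. The measure $\pi$ in \eqref{layer} has mass at most $K/m$, and $\int N\,d\pi=\sum_iw_i=1$. Hence $\pi(\Theta)\ge1/(2m)$.

For $t\in\Theta$, at least $m/(2K)-10hm\ge24\zeta m$ indices have $|\tilde r_i|\le t$. So at least $8\zeta m$ inliers have $|f_i|\le t$. By \eqref{uniform}, at most $2(\zeta+h)m\le4\zeta m$ inliers have $|f_i|\le\zeta$ or $|d_i|\le\zeta$. Thus $S_f(t)\ge4\zeta^3m$ on $\Theta$. Integrating \eqref{Gbound}, we find
\[
d^\top Wr\ge2\vartheta\zeta^3-14Kh^{1/4}.
\]
This is positive once $h$ is small enough in terms of $\vartheta$ and $K$. The claim follows from \eqref{balance}.

\smallskip
\emph{Step 2: small jumps cannot avoid it.} We use the approximation device of Klee \cite{Klee}. Put $c=h^2/2$, and suppose that the oscillation of $x$ is everywhere less than $c\sigma$. Cover $\RR^T$ by open sets on each of which $x$ has diameter less than $c\sigma$. Averaging one value of $x$ from each set with a partition of unity, we obtain a continuous map $\tilde x$ with $\|\tilde x(z)-x(z)\|_2<c\sigma$ for all $z$.

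Let $y(z)=(\tilde x(z)-x^0,-\sigma)$ and $\tilde r(z)=A\tilde x(z)-b(z)=\widehat Ay(z)-z$. Since $y(z)$ is bounded, the continuous map $\Xi(z)=\rho(\tilde r_I(z))-\tilde r_T(z)$ differs from the identity by a bounded amount. It satisfies \eqref{near} for large $L$, and so it has a zero $z$.

At this point $\tilde r(z)$ has the form considered in Step~1, with $\|y\|_2\ge\sigma$. The residual $r$ of the fit $(x(z),w(z))$ satisfies
\[
\|r-\tilde r\|_2=\|A(x-\tilde x)\|_2\le2c\sigma\sqrt m\le h^2\sqrt m\,\|y\|_2 .
\]
This contradicts Step~1.
\end{proof}

\begin{remark}
The biweight S-estimator with breakdown point $1/2$ \cite{RY} has weights proportional to $(1-r_i^2/\hat\sigma^2)_+^2$, where the scale satisfies $\sum_i(1-r_i^2/\hat\sigma^2)_+^3=m/2$. So Theorem~\ref{thm_jump} applies to it with $K=2$ and $\alpha_1<\alpha<1/2$. It applies equally to every other bounded selection among the solutions of the same estimating equations. For comparison, the error of OLS without outliers is only of order $\sigma\sqrt{n/m}$.
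\end{remark}

\section{Illustrations}
\label{sec_examples}

Both examples have one unknown and $x^0=0$.

\subsection{Example 1}

Let $A=(3,\frac12,\frac13,\dots,\frac1m)^\top$ with $m\ge3$, and let $\varepsilon=0$. Any $k$ entries of $A$ sum to at most $3+\log k$, and all entries sum to more than $2+\log m$. Hence $\gamma_T<1$ whenever $|T|\le e^{-2}\sqrt m$, and the harmonic branch removes that many arbitrary outliers.

Now corrupt only the first equation, so that $b=(z,0,\dots,0)^\top$ with $z\ne0$, and use Shannon's entropy. For $u>0$ the function $t\mapsto\psi(u/t)/t$ is unimodal on $(0,\infty)$, with integral $\sqrt{\pi/2}$. Therefore, for all $u$,
\[
\Big|\sum_{i=2}^m\frac{\psi(u/i)}i\Big|\le\sqrt{\frac\pi2}+\frac{e^{-1/2}}2<1.56<3\psi(0.7).
\]
By \eqref{welsch}, the quantity $\sqrt{2\mu}\,|r_1|$, which starts at zero, can never reach $0.7$. The derivative in $x$ of $\sum_ia_ir_ie^{-\mu r_i^2}$ is then
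\[
\sum_ia_i^2\,\psi'(\sqrt{2\mu}\,r_i)\ge9\psi'(0.7)-\sum_{i\ge2}i^{-2}>2 .
\]
Moreover, $x$ lies strictly between $0$ and $z/3$. The solution thus continues to all $\mu\ge0$, and $r_1\to0$ as $\mu\to\infty$. Consequently $x\to z/3$, $w_1\to1$ and $E\to0$.

The $r_i^2$ are not all equal, and the derivative above is positive. By \cite[Theorem 1 and Proposition 3]{ILP} and their proofs, these two properties make $J$ invertible. So the branch is regular. It also satisfies the coercivity hypothesis $A^\top WA\ge\mathrm{const}>0$ of \cite[Assumption 1]{ILP}, because $w_1\ge e^{-1/2}/m$. Nevertheless it keeps the one wrong equation and discards the $m-1$ correct ones. The consistent subset selected at $E=0$ therefore need not have the largest cardinality.

\subsection{Example 2}

Some margin is necessary in case (M) of Theorem~\ref{thm_main}. Take $A=(5,1,1,1,1)^\top$, $T=\{1\}$ and $\varepsilon=(0,-1,1,-6,12)^\top$, so that $\gamma_T=5/4$. The constant solution $x(z)=0$ has residual $(-z,1,-1,6,-12)^\top$. It is a monotone fit with weights proportional to
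\[
(12,12,12,12,6-5z)\quad\text{if }|z|<6/5,\qquad(0,1,1,0,0)\quad\text{if }|z|>1 .
\]
On the overlap, convex combinations of the two normalized weight vectors are admissible too. This gives a continuous estimator with monotone fits and zero error, although $\gamma_T>1$. For $|z|\le1$ its scores are unimodal, but they develop a second peak during the transition.

\section{Conclusions}
\label{sec_conclusions}

Against worst-case errors in the right-hand side, a continuous deformation of least squares by residual-based weights is limited by $\ell_1$ regression. The statement is exact for unimodal scores when $\gamma_T\ne1$, and it holds up to an explicit margin for all monotone weights. The harmonic entropy reaches the limit, whereas Shannon's entropy can fall far short of it. In tall Gaussian systems, the additional robustness of S-estimators requires jumps that do not shrink as the number of equations grows.

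Three questions remain open. We have not classified the borderline case $\gamma_T=1$. We have bounded the adversarial Gaussian threshold of the Shannon branch from above, but we have not computed it. Finally, for monotone weights without unimodality, we do not know whether the $\ell_1$ threshold is still the exact limit at a fixed ratio $m/n$.

\end{document}
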